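# On the risk of a wavelet estimator of the density-weighted average derivative: one short proof for three dependence structures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chesneau, Kachour and Navarro (2013) bounded the risk of a wavelet estimator of the density-weighted average derivative for independent, ρ-mixing and α-mixing observations. We obtain their three theorems from one short argument. Averaging over signs reduces the problem to the usual moment bound for a sample mean, so that no individual wavelet coefficient has to be studied. We work in their setting: design on $[0,1]$ with a density vanishing at the endpoints, noise with a finite fourth moment, and boundedness and smoothness conditions on the unknown functions. With their truncation levels, the mean squared error is $O(1/n)$ under independence. The mean absolute error is $O(1/\sqrt n)$ for stationary observations with $\sum\rho_m<\infty$ or $\sum\sqrt{\alpha_m}<\infty$. In the α-mixing case, this removes a logarithmic factor and the need for geometric mixing.

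*Key words and phrases:* Density-weighted average derivative, Wavelets, Random signs, ρ-mixing, α-mixing.

*AMS Subject Classifications:* 62G08, 62G20.

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be observations from the regression model

$$Y_i=f(X_i)+\xi_i,\qquad i\in\{1,\dots,n\}.\tag{1.1}$$

The $X_i$ share a density $g$. The $\xi_i$ share a law with $\mathbb E(\xi_1)=0$ and $\mathbb E(\xi_1^4)<\infty$, and $\xi_i$ is independent of $X_i$ for each $i$. Neither $f$ nor $g$ is known, and the target is the density-weighted average derivative

$$\delta=\int g^2(x)f'(x)\,dx.\tag{1.2}$$

For independent data, Powell *et al.* (1989) estimated $\delta$ with kernels, in connection with index models, and Prakasa Rao (1995) used orthogonal series. Chesneau, Kachour and Navarro (2013), hereafter CKN, proposed a wavelet estimator. Under the assumptions recalled in Section 4, their Theorems 5.1–5.3 give the following rates:

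- $1/n$ for the mean squared error under independence;
- $1/\sqrt n$ for the mean absolute error under summable ρ-mixing;
- $\sqrt{\ln n/n}$ for the mean absolute error under geometric α-mixing.

Their proof, the only one we know of, works coefficient by coefficient. For each dependence structure, it bounds the moments of each empirical coefficient, then those of each product of coefficients, and finally sums over positions and levels. It uses the Rosenthal inequality in the independent case and splits the covariances at a lag of order $\ln n$ in the α-mixing case.

In this note, we sum the coefficients before taking moments. The linear part of the error then consists of two centred sample means. The quadratic part is an average, over all choices of signs, of products of two centred sample means. The supremum norms of the functions involved are all we need to know about them, and the dependence enters once, through a standard inequality for a single sample mean. No result of CKN is used.

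The tools are not new. Splitting the error into linear, quadratic and bias terms is customary for quadratic functionals (see, e.g., Laurent (1996)). The use of signs with a localized basis is borrowed from Rio (2017, Chapter 1), where it controls the integrated variance of projection density estimators under strong mixing. Our contribution is to apply it to the bilinear term of the CKN estimator, where it makes the coefficientwise analysis unnecessary.

Section 2 fixes the notation, Section 3 describes the estimator and its error, and Section 4 lists the assumptions. The results are stated in Section 5 and proved in Section 6.

## 2 Preliminaries and Definitions

We write $\|U\|_q=(\mathbb E|U|^q)^{1/q}$ for a random variable $U$, and $\|h\|_\infty=\sup_{[0,1]}|h|$ for a function $h$. The letter $C$ denotes a constant that may change from line to line. It never depends on $n$, on a resolution level or on a test function.

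### 2.1 Wavelet bases on the interval

As in CKN, we use an orthonormal basis of $\mathbb L^2([0,1])$ built from compactly supported $\mathcal C^1$ Daubechies wavelets, adapted to the boundary (see Cohen *et al.* (1993)). It consists of the scaling functions $\phi_{\tau,k}$, $k\in\Lambda_\tau$, and the wavelets $\psi_{j,k}$, $j\ge\tau$, $k\in\Lambda_j$, where $\Lambda_j=\{0,\dots,2^j-1\}$. We treat the scaling functions as one more level by setting $\psi_{\tau-1,k}=\phi_{\tau,k}$ and $\Lambda_{\tau-1}=\Lambda_\tau$. We abbreviate $(j,k)$ to $\lambda$.

At level $j$, the basis functions are $O(2^{j/2})$ and their derivatives are $O(2^{3j/2})$. Moreover, each point lies in a bounded number of their supports. Hence, for all $j\ge\tau-1$ and $x\in[0,1]$,

$$\sum_{k\in\Lambda_j}|\psi_{j,k}(x)|\le C2^{j/2},\qquad \sum_{k\in\Lambda_j}|\psi_{j,k}'(x)|\le C2^{3j/2}.\tag{2.1}$$

### 2.2 Mixing conditions

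Let $(X_t,Y_t)_{t\in\mathbb Z}$ be strictly stationary. Let $\mathcal P$ and $\mathcal F_m$ be the σ-fields generated by the pairs with $t\le0$ and with $t\ge m$, respectively. The mixing coefficients are

$$\rho_m=\sup_{U\in\mathbb L^2(\mathcal P),\,V\in\mathbb L^2(\mathcal F_m)}|\mathrm{Corr}(U,V)|,\qquad \alpha_m=\sup_{E\in\mathcal P,\,F\in\mathcal F_m}|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|.$$

For $U\in\mathbb L^4(\mathcal P)$ and $V\in\mathbb L^4(\mathcal F_m)$, we have

$$|\mathrm{Cov}(U,V)|\le\min\left(\rho_m,\,8\sqrt{\alpha_m}\right)\|U\|_4\|V\|_4.\tag{2.2}$$

The bound with $\rho_m$ follows from the definition. The other is the covariance inequality of Davydov (1970); see Doukhan (1994, Section 1.2.2) for this form.

## 3 The wavelet estimator and its error

The wavelet coefficients of $fg$ and $g'$, and their empirical versions, are

$$\beta_\lambda=\int_0^1fg\,\psi_\lambda,\qquad d_\lambda=\int_0^1g'\psi_\lambda,\qquad \hat\beta_\lambda=\frac1n\sum_{i=1}^nY_i\psi_\lambda(X_i),\qquad \hat d_\lambda=-\frac1n\sum_{i=1}^n\psi_\lambda'(X_i).$$

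Given an integer $j_0\ge\tau-1$, let $I=\{(j,k):\ \tau-1\le j\le j_0,\ k\in\Lambda_j\}$. The estimator of CKN is

$$\hat\delta=-2\sum_{\lambda\in I}\hat\beta_\lambda\hat d_\lambda.\tag{3.1}$$

Their formula always keeps the scaling functions, so a smaller value of $j_0$ is read as $\tau-1$.

For a bounded measurable function $h$, define the centred sample means

$$A(h)=\frac1n\sum_{i=1}^n\Big(Y_ih(X_i)-\mathbb E\big(Y_1h(X_1)\big)\Big),\qquad B(h)=\frac1n\sum_{i=1}^n\Big(h(X_i)-\mathbb E\big(h(X_1)\big)\Big).$$

Both are linear in $h$. We shall evaluate them at the following functions or their derivatives:

$$u=\sum_{\lambda\in I}\beta_\lambda\psi_\lambda,\qquad v=\sum_{\lambda\in I}d_\lambda\psi_\lambda,\qquad h_\varepsilon=\sum_{\lambda\in I}\varepsilon_\lambda\psi_\lambda,\quad\varepsilon\in\{-1,1\}^I.$$

**Proposition 3.1** *Under assumptions* **H1**–**H3** *of Section 4,*

$$\frac{\hat\delta-\delta}{2}=B(u')-A(v)+\frac1{2^{|I|}}\sum_{\varepsilon\in\{-1,1\}^I}A(h_\varepsilon)B(h_\varepsilon')+\sum_{\lambda\notin I}\beta_\lambda d_\lambda.\tag{3.2}$$

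## 4 Model assumptions

### 4.1 Assumptions on the functions and their coefficients

These are the assumptions of CKN. As there, $f$ and $g$ are understood to be regular enough for integration by parts; absolute continuity suffices.

**H1.** $X_1$ has support $[0,1]$.

**H2.** $f$ is bounded on $[0,1]$.

**H3.** $g$ and $g'$ are bounded on $[0,1]$, and $g(0)=g(1)=0$.

**H4**$(s_1)$**.** $|\beta_{j,k}|\le C2^{-j(s_1+1/2)}$ for all $j\ge\tau$ and $k\in\Lambda_j$.

**H5**$(s_2)$**.** $|d_{j,k}|\le C2^{-j(s_2+1/2)}$ for all $j\ge\tau$ and $k\in\Lambda_j$.

Since $fg$ and $g'$ are bounded, the last two inequalities extend to $j=\tau-1$ after enlarging $C$. The theorems of CKN take $s_1>3/2$ and $s_2>1/2$.

### 4.2 Assumptions on the dependence

We consider three cases. Each comes with the exponent $p$ in which the risk is measured.

**(I)** The pairs $(X_i,Y_i)$ are independent. Here $p=2$.

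**(R)** They come from a strictly stationary process with $\sum_{m\ge1}\rho_m<\infty$. Here $p=1$.

**(A)** They come from a strictly stationary process with $\sum_{m\ge1}\sqrt{\alpha_m}<\infty$. Here $p=1$.

## 5 Main results

### 5.1 A bound common to the three cases

The following standard estimate is the only place where the three cases differ.

**Proposition 5.1** *Assume* **H1**, **H2** *and one of* **(I)**, **(R)**, **(A)**. *Then, for every bounded measurable $h$,*

$$\|A(h)\|_{2p}+\|B(h)\|_{2p}\le C\frac{\|h\|_\infty}{\sqrt n}.$$

Inserting it in (3.2) gives the main result.

**Theorem 5.1** *Assume* **H1**–**H3**, **H4**$(s_1)$ *with $s_1>1$,* **H5**$(s_2)$ *with $s_2>0$, and one of* **(I)**, **(R)**, **(A)**. *Then, for all $n\ge1$ and $j_0\ge\tau-1$,*

$$\|\hat\delta-\delta\|_p\le C\left(\frac1{\sqrt n}+\frac{2^{2j_0}}n+2^{-j_0(s_1+s_2)}\right).\tag{5.1}$$

### 5.2 Rates of convergence

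**Corollary 5.1** *Assume* **H1**–**H3**, **H4**$(s_1)$ *with $s_1>1$ and* **H5**$(s_2)$ *with $s_2>0$.*

*(a) Under* **(I)**, *if $s_1+s_2\ge2$ and $n^{1/4}<2^{j_0+1}\le2n^{1/4}$, then*

$$\mathbb E\big((\hat\delta-\delta)^2\big)\le\frac Cn.$$

*(b) Under* **(R)** *or* **(A)**, *with $s_1$, $s_2$ and $j_0$ as in (a),*

$$\mathbb E\big(|\hat\delta-\delta|\big)\le\frac C{\sqrt n}.$$

*(c) Under* **(A)**, *the bound in (b) also holds if $s_1+s_2>2$, $n\ge2$ and $(n/\ln n)^{1/4}<2^{j_0+1}\le2(n/\ln n)^{1/4}$.*

**Remark 5.1** The conditions $s_1>3/2$ and $s_2>1/2$ imply all the smoothness requirements above. Thus (a) contains Theorem 5.1 of CKN, and (b) contains their Theorem 5.2. Their Theorem 5.3 assumes $\alpha_m\le ab^{-m}$. This is printed with $b>0$, but $b>1$ is meant: the condition is empty otherwise, and their proof sums $b^{-m/2}$. It implies **(A)**, so (c) contains their Theorem 5.3, for the same estimator and without the factor $\sqrt{\ln n}$.

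**Remark 5.2** Applied to one coefficient at a time, Proposition 5.1 would give $2^{3j_0}/n$ in place of $2^{2j_0}/n$, which is too large. The signs recover the factor $2^{j_0}$. Indeed, by (2.1), the whole sum $h_\varepsilon$ and its derivative obey the same uniform bounds, up to a constant, as a single wavelet of level $j_0$ and its derivative.

## Conclusion

The three risk bounds of CKN follow from the identity (3.2) and a moment bound for one sample mean. The argument applies unchanged to any dependence structure and any $p\ge1$ for which the inequality of Proposition 5.1 holds.

## 6 Proofs

### 6.1 On the error of $\hat\delta$

**Proof of Proposition 3.1**

Since $g(0)=g(1)=0$, integration by parts and Parseval's identity give

$$\delta=-2\int_0^1(fg)\,g'=-2\sum_\lambda\beta_\lambda d_\lambda,\qquad \mathbb E\big(\psi_\lambda'(X_1)\big)=\int_0^1g\,\psi_\lambda'=-d_\lambda.$$

Also $\mathbb E(Y_1\psi_\lambda(X_1))=\beta_\lambda$, because $\xi_1$ is centred and independent of $X_1$. Therefore $\hat\beta_\lambda=\beta_\lambda+A(\psi_\lambda)$ and $\hat d_\lambda=d_\lambda-B(\psi_\lambda')$. Multiplying out in (3.1) and using linearity, we get

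$$\frac{\hat\delta-\delta}2=B(u')-A(v)+\sum_{\lambda\in I}A(\psi_\lambda)B(\psi_\lambda')+\sum_{\lambda\notin I}\beta_\lambda d_\lambda.$$

The average of $\varepsilon_\lambda\varepsilon_\mu$ over $\varepsilon\in\{-1,1\}^I$ is $1$ if $\lambda=\mu$ and $0$ otherwise. So the average of

$$A(h_\varepsilon)B(h_\varepsilon')=\sum_{\lambda,\mu\in I}\varepsilon_\lambda\varepsilon_\mu A(\psi_\lambda)B(\psi_\mu')$$

is $\sum_{\lambda\in I}A(\psi_\lambda)B(\psi_\lambda')$. This proves (3.2). □

### 6.2 Proof of the main results

**Proof of Proposition 5.1**

Write either $A(h)$ or $B(h)$ as $S/n$, where $S=W_1+\dots+W_n$ is the sum of the centred terms in its definition. The $W_i$ are identically distributed. Since $\|Y_1\|_4\le\|f\|_\infty+\|\xi_1\|_4<\infty$, we have $\|W_1\|_4\le C\|h\|_\infty$.

- Under **(I)**, expanding the fourth power gives

$$\mathbb E(S^4)=n\mathbb E(W_1^4)+3n(n-1)\big(\mathbb E(W_1^2)\big)^2\le3n^2\|W_1\|_4^4.$$

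- Under **(R)** or **(A)**, stationarity and (2.2) give

$$\mathbb E(S^2)\le n\Big(\mathbb E(W_1^2)+2\sum_{m\ge1}|\mathrm{Cov}(W_1,W_{1+m})|\Big)\le Cn\|W_1\|_4^2.$$

In each case, $\|S\|_{2p}\le C\sqrt n\,\|h\|_\infty$. □

**Proof of Theorem 5.1**

We bound the terms of (3.2) in $\mathbb L^p$.

*Upper bound for the linear terms.* By (2.1), **H4**$(s_1)$ and **H5**$(s_2)$,

$$\|u'\|_\infty\le C\sum_{j\ge\tau-1}2^{-j(s_1-1)}\le C,\qquad \|v\|_\infty\le C\sum_{j\ge\tau-1}2^{-js_2}\le C.$$

Proposition 5.1 then gives $\|B(u')\|_p+\|A(v)\|_p\le C/\sqrt n$.

*Upper bound for the average over signs.* Summing (2.1) over $j\le j_0$ gives $\|h_\varepsilon\|_\infty\le C2^{j_0/2}$ and $\|h_\varepsilon'\|_\infty\le C2^{3j_0/2}$, uniformly in $\varepsilon$. By the Cauchy–Schwarz inequality and Proposition 5.1,

$$\|A(h_\varepsilon)B(h_\varepsilon')\|_p\le\|A(h_\varepsilon)\|_{2p}\,\|B(h_\varepsilon')\|_{2p}\le C\frac{2^{2j_0}}n.$$

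By the triangle inequality, the average over $\varepsilon$ obeys the same bound.

*Upper bound for the tail.* By **H4**$(s_1)$ and **H5**$(s_2)$,

$$\sum_{\lambda\notin I}|\beta_\lambda d_\lambda|\le C\sum_{j>j_0}2^j\,2^{-j(s_1+s_2+1)}\le C2^{-j_0(s_1+s_2)}.$$

Adding the three bounds yields (5.1). □

**Proof of Corollary 5.1**

The prescribed $j_0$ is below $\tau-1$ for only finitely many $n$. These are absorbed in $C$ by applying (5.1) at level $\tau-1$.

For the other $n$, put $s=s_1+s_2$. In (a) and (b), the last two terms of (5.1) are at most $n^{-1/2}$ and $2^sn^{-s/4}$, with $s\ge2$. In (c), they are at most $(n\ln n)^{-1/2}$ and $2^s(\ln n/n)^{s/4}$, with $s>2$. All four quantities are $O(n^{-1/2})$, so $\|\hat\delta-\delta\|_p\le C/\sqrt n$. □

## References

Chesneau, C., Kachour, M. and Navarro, F. (2013). On the estimation of density-weighted average derivative by wavelet methods under various dependence structures. Manuscript dated May 30, 2013.

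Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Applied and Computational Harmonic Analysis*, 1, 54–81.

Davydov, Y. (1970). The invariance principle for stationary processes. *Theory of Probability and Its Applications*, 15.

Doukhan, P. (1994). *Mixing: Properties and Examples*. Lecture Notes in Statistics 85. Springer, New York.

Laurent, B. (1996). Efficient estimation of integral functionals of a density. *Annals of Statistics*, 24, 659–681.

Powell, J.L., Stock, J.H. and Stoker, T.M. (1989). Semiparametric estimation of index coefficients. *Econometrica*, 57, 1403–1430.

Prakasa Rao, B.L.S. (1995). Consistent estimation of density-weighted average derivative by orthogonal series method. *Statistics and Probability Letters*, 22, 205–212.

Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes*. Probability Theory and Stochastic Modelling 80. Springer, Berlin.
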